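# The price of the best kernel set: memory versus exploration in deterministic domains

Claude

*Autonomous unpublished manuscript*

**Abstract** Adaptive-resolution reinforcement learning is meant to avoid storing a uniformly fine grid. Bernstein and Shimkin (2010) asked whether one can instead work with the *best kernel set*, the smallest one that supports a near-optimal policy. We determine the price of doing so in their model, a discounted deterministic MDP with Lipschitz dynamics and no resets. Let $N_\epsilon$ be the size of the fine grid, $H_\epsilon$ the horizon and $A$ the number of actions. With $N_\epsilon^{\mu}$ bits of memory, $0<\mu<1$, the minimax learning time is $A^{(1-\mu)H_\epsilon}$, up to a fixed power of $N_\epsilon$. The upper bound is attained by an algorithm whose policy, with high probability, is never finer than the best kernel set. The lower bound holds for all randomized algorithms, for Lipschitz constants arbitrarily close to one, and for MDPs whose best kernel set has $O(\log^2(1/\epsilon))$ elements. Finite state spaces behave differently: there, the best kernel set and a small work space suffice for a quasi-polynomial mistake bound, still without resets.

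**Keywords** Reinforcement learning · Adaptive resolution · Efficient exploration · Memory lower bounds

## 1 Introduction

A finite Markov Decision Process (MDP) can be learned with polynomially many mistakes (Kearns and Singh 2002; Brafman and Tennenholtz 2002; Kakade 2003). Under continuity assumptions the same holds for continuous state spaces, with a covering number in place of the number of states (Kakade et al. 2003; Pazis and Parr 2013; Yang et al. 2019). These algorithms may keep a record for every cell of a fine grid, which is often impractical.

The usual remedy is to adapt the resolution to the problem (Moore and Atkeson 1995; Munos and Moore 2002). Bernstein and Shimkin (2010) showed that in deterministic domains this can be combined with a polynomial mistake bound. Their *posterior* bound is proportional to the number of kernels that their algorithm happens to create. They pointed out that the natural benchmark is the smallest kernel set that yields a near-optimal policy, and left open how to discover it.

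The relevant later work falls into two groups. The first bounds the regret of adaptive discretization by a zooming dimension (Cao and Krishnamurthy 2020; Sinclair et al. 2023). Since every state has an optimal action, this dimension is at least that of the state space. These results do not compare the stored partition with the smallest adequate one.

The second group studies the memory needed for other learning problems, such as parities (Raz 2016), card guessing (Menuhin and Naor 2022), expert advice (Peng and Rubinstein 2023) and Lipschitz bandits (Lyu and Huang 2026). Closest to exploration is the older literature on directed graph search. Edmonds et al. (1999) proved that a jumping automaton with $M\le S^{1-\Omega(1)}$ bits needs time $2^{\Omega(\log^2(S/M))}$ on graphs with $S$ nodes, which matches the algorithm of Barnes et al. (1998). The price of small memory there is quasi-polynomial.

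In this paper we answer the question of Bernstein and Shimkin. Its literal form has a negative answer: a small best kernel set does not reduce the exponent of the worst-case mistake bound. What it can reduce is the amount stored, and our main result is the exact rate at which storage is exchanged for learning time. A learner that stores values to accuracy $u$, and must act to accuracy $\epsilon$, has to search blindly over $\log_{1/\gamma}(u/\epsilon)$ steps, and this search is enough. Thus a learning time whose degree is independent of the horizon requires essentially the whole fine grid, even when a polylogarithmic number of kernels describes the solution.

The principle behind our algorithm is *to split a kernel only when every action has been refuted on it*. It is a certified version of splitting on policy disagreement (Munos and Moore 2002). The lower bound uses combination locks (see Koenig and Simmons 1996), together with a scheduler that withholds a lock for longer the further the learner got into it. Adversaries that withhold or penalize what a learner has just shown it knows appear in Menuhin and Naor (2022) and Peng and Rubinstein (2023). Here this is done on many time scales, and the main difficulty is that the learner might use the scheduler as external memory. We then hide the scheduler in the low-order digits of the state, in the spirit of Moore (1990), so that the hard instance is one fixed MDP.

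The rest of the paper is organized as follows. Sections 2 and 3 give the model and definitions. Section 4 describes the algorithm and Sect. 5 states the main results. The upper bound is proved in Sect. 6 and the lower bounds in Sect. 7. Section 8 treats finite state spaces, and Sect. 9 concludes.

## 2 Model and performance metric

A deterministic MDP has a state space $\mathbb X$, a set $\mathbb A$ of $A\ge2$ actions, a transition function $f$ and a reward function $r$ with values in $[0,1]$. At time $t$ the agent sees $x_t$, chooses $a_t$, receives $r_t=r(x_t,a_t)$ and moves to $x_{t+1}=f(x_t,a_t)$. The initial state is part of the MDP. The discount factor is $\gamma\in(0,1)$, and $V_{max}=1/(1-\gamma)$.

**Assumption 1** The state space is $\mathbb X=[0,1]^n$ with the maximum norm. For each $a$, the function $r(\cdot,a)$ is $\alpha$-Lipschitz and $f(\cdot,a)$ is $\beta$-Lipschitz. The constants $\alpha>0$ and $\beta>1$ are known, and $\gamma\beta\ne1$.

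Except in Sect. 8, the parameters $n,A,\alpha,\beta,\gamma$ are fixed, implied constants may depend on them, and $\epsilon\to0$.

Let $V$ and $Q$ be the optimal value and action-value functions, and let $\operatorname{gap}(x,a)=V(x)-Q(x,a)$. The action-mistake and policy-mistake counts up to time $T$ are

$$\mathrm{AMC}_T(\epsilon)=\sum_{t<T}\mathbb I\{\operatorname{gap}(x_t,a_t)>\epsilon\},\qquad \mathrm{PMC}_T(\epsilon)=\sum_{t<T}\mathbb I\Big\{\sum_{k\ge0}\gamma^kr_{t+k}<V(x_t)-\epsilon\Big\}.$$

We omit the subscript when $T=\infty$. Telescoping gives

$$V(x_t)-\sum_{k\ge0}\gamma^kr_{t+k}=\sum_{k\ge0}\gamma^k\operatorname{gap}(x_{t+k},a_{t+k}),\tag{1}$$

so $\mathrm{AMC}_T\le\mathrm{PMC}_T$. We prove upper bounds for PMC and lower bounds for AMC.

**Definition 1** (Bounded Memory) An *$M$-bit algorithm* has a random seed and a memory $m_t\in\{0,1\}^M$. The action $a_t$ is a function of the seed, $t$, $m_t$ and $x_t$. The memory $m_{t+1}$ is a function of these and of $r_t$ and $x_{t+1}$.

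Observations are exact, and computation, randomness and the clock are free. A kernel-based algorithm that stores finite-precision numbers is a special case.

## 3 Preliminaries

### 3.1 The uniform kernel set

Define

$$\theta=\min\{1,\log_\beta(1/\gamma)\},\quad d=n/\theta,\quad N_\epsilon=\epsilon^{-d},\quad H_\epsilon=\log_{1/\gamma}(1/\epsilon),\quad \kappa=\log_{1/\gamma}A.$$

Note that $A^{H_\epsilon}=\epsilon^{-\kappa}$. Applying the same actions from two states at distance $z\le1$ shows that

$$|Q(x,a)-Q(x',a)|\le\sum_{k\ge0}\gamma^k\min\{1,\alpha\beta^kz\}\le C_0z^\theta=:\bar\omega(z)\tag{2}$$

for a constant $C_0$. When $\gamma\beta>1$, the last step follows by splitting the sum where $\beta^kz$ reaches 1 (compare Lemma 1 of Bernstein and Shimkin 2010).

Put $\epsilon_0=(1-\gamma)\epsilon/4$, and let $\bar H\ge2$ be the least integer with $\gamma^{\bar H}V_{max}\le\epsilon_0/24$. Our kernels are indicators of dyadic cubes, and a split replaces a cube by its $2^n$ children. Let $\Delta$ be the largest dyadic side length with $\bar\omega(\Delta)\le\epsilon_0/8$. The cubes of side $\Delta$ are the *fine cells*. Their number is $N_f=\Theta(N_\epsilon)$.

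### 3.2 The best kernel set

**Definition 2** (Best Kernel Set) A dyadic cube is *admissible* if a single action has gap at most $\epsilon_0$ at all of its states. The *best kernel set* $\Phi^*$ consists of the maximal admissible cubes, and $K^*=|\Phi^*|$.

Fine cells are admissible by (2), so $\Phi^*$ partitions $\mathbb X$ and $K^*\le N_f$. By (1), $\Phi^*$ supports an $\epsilon/4$-optimal policy. Conversely, every dyadic partition that supports an $\epsilon_0$-optimal policy refines $\Phi^*$.

**Definition 3** (Learning Time) The learning time $T^*_\epsilon(M,K,\eta)$ is the least $T_0$ for which some $M$-bit algorithm satisfies
$$\mathbb E\,\mathrm{PMC}_T(\epsilon)\le\eta T$$
for all $T\ge T_0$ and all MDPs with $K^*\le K$.

Theorem 4 below explains why we bound the rate of mistakes rather than their total number.

## 4 The SRL algorithm

The Split-on-Refutation Learning (SRL) algorithm receives a rate $\eta\in(0,1)$, a kernel budget $K$ and a dyadic side length $\delta\in[\Delta,1]$. It is outlined as Algorithm 1.

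### 4.1 Kernel set and splitting method

The algorithm keeps a dyadic partition $\Phi$, initially $\{\mathbb X\}$. Each cube has a list of actions, initially $\mathbb A$. The policy $\pi$ plays the first listed action of the current cube.

To *refute* an action on a cube is to delete it from the list. When a list becomes empty, the cube is split and its children receive full lists. If the cube is a fine cell, or the split would make $|\Phi|>K$, the list is refilled instead.

### 4.2 Upper value table and probes

Let $u=\bar\omega(\delta)$, and let $\lceil\cdot\rceil_u$ denote rounding up to a multiple of $u$. For every dyadic cube $C$ of side $\delta$ and every action $a$, the algorithm stores a number $U(C,a)$, initially $\lceil V_{max}\rceil_u$. For $x\in C$, write $U(x)=\max_aU(C,a)$.

A *guided step* from $x\in C$ plays an action $a$ that maximizes $U(C,a)$, observes the reward $r$ and next state $x'$, and sets

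$$U(C,a):=\min\{U(C,a),\ \lceil r+\gamma U(x')+u\rceil_u\}.\tag{3}$$

This is a rounded form of the incremental updates of Strehl et al. (2006) and Bernstein and Shimkin (2010). Entries are nonnegative, so the table changes at most $B_U=A\delta^{-n}\lceil V_{max}/u\rceil$ times.

Let $h\ge1$ be the least integer with $2\gamma^hu/(1-\gamma)\le\epsilon_0/24$. A *probe* consists of $h$ uniformly random actions followed by $\bar H$ guided steps. Its *score* is its discounted return, with each term rounded down to a multiple of $\epsilon_0/(24(h+\bar H))$.

### 4.3 Epochs

Set $\iota=\eta/(12\bar H)$ and

$$p=\frac{\iota}{h+\bar H},\quad J=\Big\lceil\frac{B_U+2AN_f^2}{\iota}\Big\rceil,\quad \mathcal N=\Big\lceil\frac{A^h}{p}\ln\frac{JAN_f}{\iota}\Big\rceil,\quad\tau=\Big\lceil\frac{\mathcal NN_f}{\iota}\Big\rceil,\quad T_0=J\tau.\tag{4}$$

**Algorithm 1** SRL

Repeat the following *epoch*, and reinitialize everything once every $T_0$ time steps.

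1. Choose a fine cell $F$ uniformly at random.
2. Perform $\tau$ *trials*. Each is a probe with probability $p$, and a single step of $\pi$ otherwise.
3. During the trials, count those that start in $F$. For each action $a$, keep the largest score $G(a)$ of a probe that starts in $F$ with action $a$, or zero if there is none.
4. Let $b$ be the action of $\pi$ on $F$. Refute $b$ on the cube of $\Phi$ containing $F$ if the table did not change in this epoch, the count is at least $\mathcal N$, and
$$\max_aG(a)-G(b)>\tfrac32\epsilon_0.\tag{5}$$

The trajectory within an epoch does not depend on $F$, so the environment cannot react to this choice. Peng and Rubinstein (2023) similarly watch a candidate before acting on it.

## 5 Main results

We first state the trade-off between memory and learning time. Proofs follow in Sects. 6 and 7.

**Theorem 1** *Fix $\mu\in(0,1)$ and $c\ge2$. Let $M=\lfloor N_\epsilon^\mu\rfloor$, $\eta=N_\epsilon^{-c}$, and $\log^3(1/\epsilon)\le K\le M/\log(1/\epsilon)$. Then*

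$$A^{(1-\mu)H_\epsilon}\,N_\epsilon^{-o(1)}\ \le\ T^*_\epsilon(M,K,\eta)\ \le\ A^{(1-\mu)H_\epsilon}\,N_\epsilon^{3c+3+o(1)}.$$

It is a consequence of the next two theorems.

**Theorem 2** *SRL uses $O(K+\delta^{-n}\log(1/\epsilon)+\log(1/\eta))$ bits. On every MDP with $K^*\le K$ it satisfies $\mathbb E\,\mathrm{PMC}_T(\epsilon)\le\eta T$ for all $T\ge T_0$, where*

$$T_0\le\Big(\frac{\delta^\theta}{\epsilon}\Big)^{\kappa}\,\frac{N_\epsilon^3}{\eta^3}\ \operatorname{polylog}\frac1{\epsilon\eta}.$$

*In each run of $T_0$ steps, with probability at least $1-\eta$, the best kernel set $\Phi^*$ refines $\Phi$ at all times.*

**Theorem 3** *Fix $\mu\in(0,1)$ and $\kappa'<(1-\mu)\kappa$. For all small $\epsilon$ there is a time $T\ge\epsilon^{-\kappa'}$ with the following property. For every algorithm with at most $N_\epsilon^\mu$ bits, there is an MDP with $K^*=O(\log^2(1/\epsilon))$ on which, with probability at least $2/3$,*

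$$r_0=\dots=r_{T-1}=0\qquad\text{and}\qquad\mathrm{AMC}_T(\epsilon)\ge 2T/N_\epsilon^2 .$$

*Proof of Theorem 1* In Theorem 3 we have $\mathbb E\,\mathrm{PMC}_T(\epsilon)>\eta T$, so $T^*_\epsilon>\epsilon^{-\kappa'}$ for every $\kappa'<(1-\mu)\kappa$ and small $\epsilon$. For the upper bound, fix $\mu'\in(0,\mu)$ and apply Theorem 2 with $\delta$ within a factor of two of $\epsilon^{\mu'/\theta}$. The memory is $o(M)$, and $(\delta^\theta/\epsilon)^\kappa=O(A^{(1-\mu')H_\epsilon})$. Let $\mu'\to\mu$. □

For the total mistake count, a small best kernel set gives no polynomial saving in either resource.

**Theorem 4** *Fix $\mu\in(0,1)$ and let $\epsilon$ be small. Suppose that, for some integer $B\ge1$, an algorithm satisfies $\mathbb P(\mathrm{AMC}(\epsilon)>B)\le1/8$ on every MDP with $K^*\le\log^2(1/\epsilon)$. Then:*

1. *$B\ge N_\epsilon^\mu$, however much memory the algorithm has.*
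2. *The algorithm uses more than $N_\epsilon^\mu$ bits, however large $B$ is.*

### Discussion

With $\delta=1$, SRL stores only its kernel set and a few counters, so it is possible to learn within the best kernel set. The price is $A^{H_\epsilon}$, the cost of blind search over the horizon. Theorem 3, with $\mu\to0$, shows that this price cannot be avoided.

Take $c=2$. The degree of the learning time in $1/\epsilon$ then lies between $(1-\mu)\kappa$ and $(1-\mu)\kappa+9d$. The bounds are close when $\kappa\gg d$. This is the case for a finely sampled continuous-time system, because $d$ does not depend on the time step and $\kappa$ is inversely proportional to it.

For example, let $n=A=2$, $\gamma=0.999$ and $\beta=1.0005$. With the whole fine grid, the mistake bound of Bernstein and Shimkin gives degree at most 6. With $\sqrt{N_\epsilon}$ bits, the optimal degree lies between 346 and 365.

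The lower bound is not caused by the size of the answer, since the best kernel set fits in memory many times over. The memory is needed to keep track of partial progress in places that turn out not to matter.

## 6 Analysis of the SRL algorithm

We first show that probes estimate $Q$, then that refutations are correct, and finally we count the mistakes.

### 6.1 Accuracy of probes

Fix an optimal stationary policy. A probe is *$a$-optimal* if its first action is $a$ and its next $h-1$ actions follow that policy. Given the past, each trial is an $a$-optimal probe with probability $pA^{-h}$.

**Lemma 1** *A probe from $x$ with first action $a$ has score at most $Q(x,a)$. If it is $a$-optimal and does not change the table, its score is at least $Q(x,a)-\epsilon_0/8$.*

*Proof* The first claim holds because rewards are nonnegative.

For the second, note that $U(C,a)\ge\sup_{x\in C}Q(x,a)$ at all times. This holds initially. It is preserved by (3), because $r+\gamma U(x')\ge Q(x,a)$ and $Q(\cdot,a)$ varies by at most $u$ on $C$.

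A guided step that leaves the table unchanged satisfies $U(x)\le r+\gamma U(x')+2u$. Since $V\le U\le V_{max}+u$, the return of $\bar H$ such steps from a state $y$ is at least
$$V(y)-2u/(1-\gamma)-\gamma^{\bar H}V_{max}.$$
In an $a$-optimal probe, $Q(x,a)$ equals the return of the first $h$ steps plus $\gamma^hV(y)$, where $y$ is the state then reached. After discounting, each of the two error terms costs at most $\epsilon_0/24$, and so does the rounding. □

### 6.2 Refutations

Call an epoch *complete* if the following holds: for every fine cell in which at least $\mathcal N$ trials start, and every $a$, one of those trials is an $a$-optimal probe. Given the past, an epoch is incomplete with probability at most

$$AN_f(1-pA^{-h})^{\mathcal N}\le\iota/J.\tag{6}$$

Call a fine cell *faulty* if it contains a state $x$ with $\operatorname{gap}(x,\pi(x))>2\epsilon_0$.

**Lemma 2** *Consider a complete epoch with no table change, in which at least $\mathcal N$ trials start in $F$. If $F$ is faulty, then (5) holds. If (5) holds, then $\operatorname{gap}(x,b)>\epsilon_0$ for all $x\in F$.*

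*Proof* By Lemma 1 and (2), for all $x\in F$ and all $a$,
$$Q(x,a)-\epsilon_0/4\le G(a)\le Q(x,a)+\epsilon_0/8.$$
The left side of (5) is therefore within $3\epsilon_0/8$ of $\operatorname{gap}(x,b)$. □

**Lemma 3** *Suppose that every refuted action has gap larger than $\epsilon_0$ somewhere in its cube. Then $\Phi^*$ always refines $\Phi$, and there are at most $2AK^*$ refutations.*

*Proof* An admissible cube has an action that is never refuted, so it is never split. Hence $\Phi^*$ refines $\Phi$, and the refill rule is never used. The tree with leaves $\Phi^*$ has at most $2K^*$ nodes, and each loses at most $A$ actions. □

### 6.3 Proof of Theorem 2

The first $T_0$ steps of a run lie within its first $J$ epochs, which we analyze as if they were not interrupted. By (6), all of them are complete with probability at least $1-\iota$. Lemmas 2 and 3 then give the claim about $\Phi$.

Call an epoch *heavy* if it and all earlier epochs are complete, the table does not change in it, and at least $\mathcal N$ of its trials start in one faulty cell. This event and that cell are independent of the epoch's choice of $F$. A heavy epoch therefore ends in a refutation with probability at least $1/N_f$. By Lemma 3, the expected number of heavy epochs is at most $2AK^*N_f\le2AN_f^2$.

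An action with gap above $2\epsilon_0$ occurs either in a probe or in a faulty cell. We count separately the probes, the epochs that are heavy or change the table, the other epochs, and the event that some epoch is incomplete. This gives

$$\mathbb E\,\mathrm{AMC}_{T_0}(2\epsilon_0)\le p(h+\bar H)T_0+\tau(2AN_f^2+B_U)+J\mathcal NN_f+\iota T_0\le4\iota T_0 .$$

The same bound holds for every run, whatever its initial state.

Since $2\epsilon_0/(1-\gamma)+\gamma^{\bar H}V_{max}<\epsilon$, identity (1) shows that a policy mistake at time $t$ requires a gap above $2\epsilon_0$ during $[t,t+\bar H)$. Hence $\mathrm{PMC}_T(\epsilon)\le\bar H\,\mathrm{AMC}_{T+\bar H}(2\epsilon_0)$. For $T\ge T_0\ge\bar H$, the first $T+\bar H$ steps meet at most $3T/T_0$ runs. Therefore
$$\mathbb E\,\mathrm{PMC}_T(\epsilon)\le12\bar H\iota T=\eta T.$$

The bound on $T_0$ follows from (4), since $A^h=O((\delta^\theta/\epsilon)^\kappa)$ and $B_U=O(N_\epsilon/\epsilon)=O(N_\epsilon^2)$. The tree and its lists take $O(K)$ bits, and each table entry takes $O(\log(1/\epsilon))$ bits. The cell $F$, the scores and the counters take $O(\log(1/(\epsilon\eta)))$ bits. □

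## 7 Analysis of the lower bounds

We start with a combinatorial game, and then realize it inside an MDP that satisfies Assumption 1.

### 7.1 A game of locks

There are $N$ locks. Each has a *key*, a word of length $H=gD$ over $\mathbb A$, viewed as $D$ blocks of $g$ symbols. The keys are independent and uniform.

In each round a scheduler presents a lock, and the player submits a word. The player is then told the *depth* of this attempt, namely the length of the longest common prefix of the word and the key. The *level* of the attempt is $\lfloor\text{depth}/g\rfloor$. An attempt of depth $H$ *opens* the lock.

An $M$-bit player chooses its word as a function of its seed, the round number, its memory and the presented lock. Its new memory may depend also on the depth and on the next lock.

The scheduler works in *sweeps* $s=0,1,\dots$. Each sweep presents, in increasing order, the locks that are awake at its start. An empty sweep takes no rounds. Let $\rho=\lfloor A^g/(64D)\rfloor$, and call the intervals $[q\rho^j,(q+1)\rho^j)$ of sweeps, $q=0,1,\dots$, the *$j$-periods*. All locks are awake initially, and there is a single rule:

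> After an attempt of level $j$, the lock sleeps until the end of the current $j$-period.

We assume that

$$D\ge2,\qquad A^g\ge128D,\qquad N\ge A^g\big(M+\log_2(NA^H)\big).\tag{7}$$

Block $j+1$ of a key is compared with the submitted word only in attempts of level at least $j$. The rule therefore implies:

**(∗)** In a $j$-period, block $j+1$ of each key is examined in at most one attempt.

By choosing which locks to put to sleep, the player can write far more than $M$ bits into the scheduler, and read them back later. The next lemma shows that this does not help.

**Lemma 4** *For every $M$-bit player and every $s<\rho^{D-1}$, the expected number $Y$ of locks asleep at the start of sweep $s$ satisfies $\mathbb EY\le N/16$.*

*Proof* Fix the seed. The base-$\rho$ expansion of $s$ divides $[0,s)$ into consecutive intervals $I_1,\dots,I_m$, with $m\le\rho D\le A^g/64$. Each $I_k$ is a $j_k$-period lying in the $(j_k+1)$-period that contains $s$.

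Let $E_k$ be the set of locks with an attempt of level above $j_k$ during $I_k$. These locks sleep through sweep $s$. Every other sleep that begins in $I_k$ is over when $I_k$ ends. Consequently the sets $E_k$ are disjoint, $Y=\sum_k|E_k|$, and the locks asleep at the start of $I_k$ are exactly those of $E_1\cup\dots\cup E_{k-1}$.

Now fix arbitrary disjoint sets $E'_1,\dots,E'_m$. Fix also, for each $k$, a round number and a memory state. Define *replay $k$* as the game played over $I_k$ from that round number and memory state. In it, the locks of $E'_1\cup\dots\cup E'_{k-1}$ are absent and all others are initially awake. Let $\mathcal W_k$ be the event that every lock of $E'_k$ has an attempt of level above $j_k$ in replay $k$. These events have two properties.

(i) $\mathcal W_k$ does not depend on the keys of $E'_1\cup\dots\cup E'_{k-1}$, since those locks are never presented.

(ii) Given all keys outside $E'_k$, the probability of $\mathcal W_k$ is at most $A^{-g|E'_k|}$. To see this, fix also all blocks of the keys in $E'_k$ other than block $j_k+1$. Run the replay as if every guess at one of the unfixed blocks were right. By (∗), this is the only run that is consistent with $\mathcal W_k$, and it determines the values that those blocks must have.

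By (i), the events $\mathcal W_2,\dots,\mathcal W_m$ are determined by the keys outside $E'_1$. Conditioning on these keys, applying (ii), and continuing by induction, we obtain

$$\mathbb P(\mathcal W_1\cap\dots\cap\mathcal W_m)\le A^{-g\sum_k|E'_k|}.$$

If $E_k=E'_k$ for all $k$, then all the $\mathcal W_k$ occur for the true round numbers and memory states. By (7), these data take at most $(NA^H2^M)^m\le2^{N/64}$ values. Summing over all choices of the disjoint sets,

$$\mathbb E\,2^Y\le2^{N/64}\big(1+2mA^{-g}\big)^N\le2^{N/64}(33/32)^N\le2^{N/16}.$$

Jensen's inequality completes the proof. □

**Lemma 5** *Let $\mathcal R=N\lfloor\rho^{D-1}/2\rfloor$, and let $i^*$ be a uniform lock, independent of the game. With probability at least $2/3$, during the first $\mathcal R$ rounds lock $i^*$ is presented at least $\mathcal R/(2N)$ times and is never opened.*

*Proof* By Lemma 4 and Markov's inequality, each of the following has probability at least $7/8$:

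- Lock $i^*$ is presented in at least half of the first $\mathcal R/N$ sweeps. These sweeps end within $\mathcal R$ rounds.
- The first $\rho^{D-1}$ sweeps contain at least $\mathcal R$ rounds.

The first $\rho^{D-1}$ sweeps form one $(D-1)$-period. By (∗), lock $i^*$ is opened during them with probability at most $A^{-g}\le1/256$. A union bound finishes the proof. □

*Remark* Suppose that $\rho>AH+1$. A player that remembers all its failures opens each lock within $AH+1$ attempts, and hence before sweep $\rho^D$. Opened locks sleep until that sweep, so this player opens all locks within $N(AH+1)$ rounds.

### 7.2 A slowly expanding clock

The MDP will cycle through many phases. The following period-doubling construction allows this for Lipschitz constants arbitrarily close to one, even when $n=1$.

**Lemma 6** *For every $b>1$ there are an integer $q$ and a number $s_0\in(0,1)$ with the following property. For every positive multiple $P$ of $q$, there are points $c_k\in[\frac14,\frac34]$, indexed modulo $P$, such that for all distinct $k,l\in\{0,\dots,P-1\}$,*

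$$|c_{k-1}-c_{l-1}|\le b\,|c_k-c_l|\qquad\text{and}\qquad|c_k-c_l|\ge s_0b^{-k}.$$

*Proof* It suffices to prove the second inequality for $k=0$, since $k$ applications of the first then give the general case. We work in $[0,1]$ and rescale at the end.

For $b=2$, take $c_k=2^{-k}$, $q=1$ and $s_0=1/2$. Given a solution for $b$ with period $P$, put $t=(1-b^{-1/2})/(1+b^{1/2})$ and

$$c'_{2k}=tc_k,\qquad c'_{2k-1}=1-t\,b^{1/2}c_k.$$

For two indices of equal parity, one step multiplies the distance by at most $b^{1/2}$. Points with indices of different parity are at least $b^{-1/2}$ apart, so the same holds for them. This is a solution for $b^{1/2}$, with period $2P$ and with $ts_0$ in place of $s_0$. Iterating brings the constant below any given $b>1$. □

### 7.3 Realizing the game in an MDP

Fix $\mu\in(0,1)$, and fix $\nu>0$ so small that $\mu+2\nu<1$ and $b:=\gamma^{-\nu}<\beta$. The construction takes as input:

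- $N=N_\epsilon^{\mu+o(1)}$ locks, with keys of length $H$, where $1\le H\le(1-\mu-2\nu)H_\epsilon$;
- at most one *prize lock* $i^*$;
- a finite set $\mathcal Z$ of *codes*;
- a *program* $\Pi$, which maps a lock, a depth and a code to the next lock and code.

We use the theorem of McShane (1934) that a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Applying it to each coordinate and clipping gives the same statement for maps into a cube with the maximum norm.

**Scales.** Take $q$ and $s_0$ from Lemma 6. Choose $\zeta\in(0,\frac14)$ with $\alpha\zeta\le1$ and $b(1+2\zeta)\le\beta(1-2\zeta)$. Let $\lambda=\min\{1,\beta-1\}$ and $\Lambda=2\lceil N^{1/n}\rceil(H+1)/\lambda$. Let $L=1$ if $\gamma\beta<1$, and $L=1+\lfloor\log_\beta\Lambda\rfloor$ otherwise. Put

$$R=\zeta s_0b^{-(L+H)},\qquad w=\frac{R}{2\lceil N^{1/n}\rceil},\qquad\xi=\frac R\Lambda=\frac{\lambda w}{H+1},$$

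$$R_k=\begin{cases}\xi\beta^{L-1-k},&0\le k<L,\\ R,&L\le k\le L+H,\\ R\beta^{L+H-k},&k>L+H.\end{cases}$$

Let $P>L+H+1$ be the least multiple of $q$ such that

$$R_{P-1}\le\min\Big\{\frac{\lambda\xi}{4|\mathcal Z|},\frac{\epsilon^2}{2\alpha}\Big\}\qquad\text{and}\qquad\gamma^PV_{max}\le\frac{\epsilon^2}2.\tag{8}$$

Then $P=O(H+\log(N|\mathcal Z|/\epsilon))$.

**Base map.** Identify $c_k$ with $(c_k,\frac12,\dots,\frac12)$, and let $B_k=c_k+[-R_k,R_k]^n$ for $0\le k<P$. For $l\ne k$ we have $R_k\le\zeta s_0b^{-k}\le\zeta\|c_k-c_l\|$. These boxes are therefore disjoint and lie in $\mathbb X$. Define $f_0:B_k\to B_{k-1}$ as follows.

- For $k\notin\{0,L\}$, let $f_0(c_k+y)=c_{k-1}+(R_{k-1}/R_k)y$. The ratio is $1$ or $\beta$.
- On $B_L$, let $f_0\equiv c_{L-1}$.
- On $B_0$, let $f_0(c_0+y)$ be $c_{P-1}+y$, clipped to $B_{P-1}$.

Points of two different boxes $B_k,B_l$ are at least $(1-2\zeta)\|c_k-c_l\|$ apart. Their images are at most $(1+2\zeta)b\|c_k-c_l\|$ apart. Thus $f_0$ is $\beta$-Lipschitz, and we extend it to $\mathbb X$. The transition $f(\cdot,a)$ equals $f_0$ except for the two modifications below.

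**Locks.** Choose points $v_1,\dots,v_N$ such that the cubes $v_i+[-2w,2w]^n$ lie in $[-R,R]^n$ and have disjoint interiors. For $0\le k\le H$, *site $i$* of $B_{L+k}$ is the set of points $c_{L+k}+v_i+y$ with $y\in[-w,w]^n$. Let $e_1$ be the first unit vector and $I=\{te_1:0\le t\le\xi/2\}$.

Let $1\le k\le H$, and suppose that $a$ differs from symbol $H+1-k$ of key $i$. On site $i$ of $B_{L+k}$ we then set $f(x,a)=f_0(x)+\psi_k(y)e_1$, where

$$\psi_k(y)=\big[\min\{(k+\tfrac12)\xi-y_1,\ \ k\xi-\lambda\operatorname{dist}(y,I)\}\big]_+ .$$

This function equals $k\xi$ on $I$. It vanishes on $I+k'\xi e_1$ for integers $k'>k$, and on the boundary of the site. Moreover,

$$y_1+\psi_k(y)=\max\big\{y_1,\ \min\{(k+\tfrac12)\xi,\ y_1+k\xi-\lambda\operatorname{dist}(y,I)\}\big\}.$$

Hence the modified map is $(1+\lambda)$-Lipschitz and sends site $i$ into site $i$. A trajectory that starts with $y\in I$ reaches $B_L$ shifted by $(H-\text{depth})\,\xi e_1$.

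**Program.** For $x=c_L+v_{i^*}+y\in B_L$, define the *signal*

$$\sigma(x)=\big[\min\{\xi/2-\operatorname{dist}(y,[-w,w]^n),\ \xi-y_1\}\big]_+,$$

and let $\sigma\equiv0$ if there is no prize lock. The signal is 1-Lipschitz, and it vanishes on the other sites and on $\partial B_L$. On site $i^*$ it is a nonincreasing function of $y_1$. It equals $\xi/2$ on $I$, and $0$ when $y_1\ge\xi$.

Identify the codes with the multiples of $\xi/(2|\mathcal Z|)$ in $[0,\xi/2)$. Let $\vartheta=R_{P-1}\beta^{1-L}$. Whenever $\Pi(i,H-k,z)=(i',z')$, with $0\le k\le H$, set

$$\chi\big(c_L+v_i+(k\xi+z)e_1\big)=\vartheta\,(v_{i'}+z'e_1)/R,$$

and set $\chi=0$ on $\partial B_L$. The listed points are at least $\xi/(2|\mathcal Z|)$ from each other and from $\partial B_L$. By (8), $\chi$ is therefore $\lambda$-Lipschitz. Extend it to $B_L$ with $\|\chi\|\le\vartheta$, and let

$$f(x,a)=c_{L-1}+\sigma(x)e_1+\chi(x),\qquad x\in B_L.$$

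This map is $(1+\lambda)$-Lipschitz, with values in $B_{L-1}$.

**Reward.** Let $r(x,a)=\alpha\big[R_0/4-\|x-c_0-R_0e_1/2\|\big]_+$. This function is supported in $B_0$ and is at most $1/4$. Put $W=\gamma^L\alpha R_0/4$ and $x(i,z)=c_{L-1}+\vartheta(v_i+ze_1)/R$.

**Lemma 7** *The following hold for all small $\epsilon$, whatever the codes and the program.*

(a) *The MDP satisfies Assumption 1.*

(b) *The $P$ steps that start at $x(i,z)$ simulate one round on lock $i$, and give zero reward. The submitted word consists of the actions taken in $B_{L+H},\dots,B_{L+1}$. The states in this round depend only on $i$, $z$ and the position of the first wrong symbol so far. Unless the prize lock is opened, the next round starts at $x(\Pi(i,\mathrm{depth},z))$.*

(c) *Let $x\in B_{L+k}$ with $1\le k\le H$. Every action sequence from $x$ has return within $\epsilon^2$ of*
$$\gamma^kW\,[4\sigma(x')/\xi-1]_+,$$
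*where $x'\in B_L$ is the state after $k$ steps. Also, $\gamma^HW\ge6\epsilon$.*

(d) *$K^*=O(\log^2(1/\epsilon))$.*

*Proof* (a) The modifications are $\beta$-Lipschitz on finitely many disjoint cubes, and they agree with $f_0$ on the boundaries. Cutting any line segment at these boundaries shows that $f(\cdot,a)$ is $\beta$-Lipschitz.

(b) The offset from the center of the current box grows by a factor $\beta$ per step until $B_0$ is reached. There it has norm at most $R_{P-1}\le R_0/4$, so it earns no reward and is not clipped. It then grows again, and equals $v_i+ze_1$ in $B_{L+H}$. The remaining claims follow from the definitions of $\psi_k$, $\sigma$ and $\chi$.

(c) The state $L$ steps after $x'$ is within $R_{P-1}$ of $c_0+(R_0/\xi)\sigma(x')e_1$. The reward at the latter point is $(\alpha R_0/4)[4\sigma(x')/\xi-1]_+$. The next visit to $B_0$ comes $P$ steps later, so (8) gives the formula.

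For the last claim, the choice of $L$ gives, in both cases,

$$W=\frac{\alpha\gamma}{4}(\gamma\beta)^{L-1}\frac R\Lambda\ge\frac{\alpha\gamma}{4\beta}R\Lambda^{-\theta}.$$

We have $\Lambda^{-\theta}=\epsilon^{\mu+o(1)}$ and $L\le(\mu+o(1))H_\epsilon$. Thus $L+H\le H_\epsilon$, and so $R\ge\zeta s_0\epsilon^\nu$. Since $\gamma^H\ge\epsilon^{1-\mu-2\nu}$, we obtain $\gamma^HW\ge\epsilon^{1-\nu+o(1)}\ge6\epsilon$.

(d) Actions matter only in the sites of $B_{L+1},\dots,B_{L+H}$. In a site other than $i^*$, all gaps are at most $2\epsilon^2\le\epsilon_0$, by (c). In site $i^*$, following the key leaves $y$ unchanged, while other actions can only increase $y_1$ and so lower the signal. Hence the key symbol has gap at most $2\epsilon^2$ throughout that site.

The $H$ copies of site $i^*$ have side $2w$ and are at least $2w$ apart. Each meets $O(1)$ dyadic cubes with side in $[w/2,w)$, and no such cube meets two copies. Splitting only the ancestors of these cubes gives a partition into admissible cubes. Its size is $O(H\log(1/w))=O(\log^2(1/\epsilon))$. □

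### 7.4 Proof of Theorem 3

Choose $\nu$ as in Sect. 7.3, with $(1-\mu-2\nu)\kappa>\kappa'$. Let

$$M=\lceil N_\epsilon^\mu\rceil,\qquad g=D=\big\lfloor\sqrt{(1-\mu-2\nu)H_\epsilon}\big\rfloor,\qquad N=2A^gM.$$

For small $\epsilon$, condition (7) holds, $N=N_\epsilon^{\mu+o(1)}$, and

$$\mathcal R\ge A^{(1-o(1))gD}\ge\epsilon^{-\kappa'}.$$

The algorithm observes codes exactly, so the scheduler's data must be encrypted. A *configuration* of the scheduler consists of the current sweep, the current lock and the wake-up times of all locks. During the first $\mathcal R$ rounds, all these times are at most $(\mathcal R+2)\rho^D$. We can therefore number the configurations by the elements of a cyclic group $\Sigma$, with $\log|\Sigma|=O(N\log(1/\epsilon))$.

Let $\mathcal Z=\{0,\dots,\mathcal R\}\times\Sigma$. Draw the keys, the prize lock and pads $p_0,\dots,p_{\mathcal R}\in\Sigma$ uniformly and independently. If the configuration in round $e$ is $\varsigma_e$, the code is $(e,\varsigma_e+p_e)$. The program subtracts $p_e$, advances the scheduler according to the depth, and outputs the next lock with its code. It is arbitrary on all other inputs. The initial state is $x(1,(0,\varsigma_0+p_0))$.

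Consider first the same MDP without a prize lock. The configuration $\varsigma_e$ is determined by the keys, the algorithm's seed and $p_0,\dots,p_{e-1}$. Hence the values $\varsigma_e+p_e$ are uniform, independent of each other, and independent of the keys and the seed. We may regard them as an additional part of the seed. By Lemma 7(b), the algorithm then acts as an $M$-bit player. Its word in a round is the sequence of actions that it takes if no symbol turns out to be wrong.

The runs with and without the prize coincide until lock $i^*$ is opened. Let $T=\mathcal RP$. By Lemma 5, with probability at least $2/3$, no reward is collected before time $T$, and the prize lock is presented and left unopened at least $\mathcal R/(2N)$ times. Each time, the first wrong symbol has gap at least $6\epsilon-2\epsilon^2>\epsilon$, by Lemma 7(c). Since $P=O(N\log(1/\epsilon))$,

$$\mathrm{AMC}_T(\epsilon)\ge\frac{T}{2NP}\ge T\,N_\epsilon^{-2\mu-o(1)}\ge\frac{2T}{N_\epsilon^2}.$$

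Some fixed choice of the keys, the prize lock and the pads achieves at least the same probability. Lemma 7(a) and (d) complete the proof. □

### 7.5 Proof of Theorem 4

Use the construction with $H=1$, with every key equal to action 1, and with $N=2N'+1$ locks, where $N'=6\lceil N_\epsilon^\mu\rceil$. The code is the round number, and the program presents the locks according to a fixed finite list. Replace the reward by

$$\frac{6\epsilon}{\gamma W}\,r(x,a)+3\epsilon\,\mathbb I\{a\ne1\}.$$

Assumption 1 still holds. As in Lemma 7(c), for $x\in B_{L+1}$ the value $Q(x,a)-3\epsilon V_{max}$ is within $\epsilon^2$ of

$$6\epsilon\,[4\sigma(f(x,a))/\xi-1]_+-3\epsilon\,\mathbb I\{a=1\}.\tag{9}$$

Say that the algorithm *tries* a presented lock if it plays action 1 in $B_{L+1}$. By (9), it is a mistake to try an ordinary lock, and it is a mistake not to try the prize lock.

Outside site $i^*$ of $B_{L+1}$, action 2 has gap at most $\epsilon_0$. The expression (9) is $O(\epsilon/\xi)$-Lipschitz and $w=O(\xi)$, so $O(1)$ admissible cubes of side $\Theta(\xi)$ cover that site. Hence $K^*=O(\log(1/\epsilon))$, and the hypothesis of the theorem applies to all these MDPs.

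*Part 1.* Present each lock for $B+1$ rounds. Without a prize, the algorithm tries at most $B$ locks with probability at least $7/8$. A uniformly placed prize is therefore never tried with probability at least $\frac78(1-B/N)$, and then $B+1$ mistakes are made. This forces $B\ge N/2\ge N_\epsilon^\mu$.

*Part 2.* Call one lock neutral, and label the others by $\{1,\dots,N'\}\times\{0,1\}$. Draw $y\in\{0,1\}^{N'}$ and indices $i_1,\dots,i_{8B}$ uniformly. The list has $8B$ stages. Stage $j$ presents the neutral lock once, and then lock $(i_j,y_{i_j})$ for $B+1$ rounds. Draw a stage $j$ uniformly, and compare two MDPs.

- In the first there is no prize. The lock of stage $j$ is tried during that stage with probability at most $\frac18+\frac B{8B}=\frac14$.
- In the second, stage $j$ presents $(i_j,1-y_{i_j})$ instead, and this is the prize lock. It is tried during that stage with probability at least $\frac78$.

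The two runs coincide until stage $j$ begins. Let $m$ be the memory at that time, and note that it does not depend on $i_j$.

Given $m$, the seed, $j$ and an index $i$, we can now guess $y_i$. Draw a uniform bit $y'$, and simulate stage $j$ on lock $(i,y')$ until that lock is first tried or the stage ends. This simulation is the same whether or not the lock holds the prize. Guess $1-y'$ if the lock is tried, and $y'$ otherwise. For uniform $i$, the error probability is at most $\frac12(\frac14+\frac18)<\frac14$.

Let $\mathsf H$ denote entropy and $h_2$ the binary entropy function. If the algorithm has $M$ bits, Fano's inequality and concavity give

$$N'-M\le\sum_i\mathsf H(y_i\mid m,\text{seed},j)\le N'h_2(1/4)<\tfrac56N'.$$

Thus $M>N'/6\ge N_\epsilon^\mu$. □

## 8 Variant for finite state spaces

The lower bounds use the low-order digits of a continuous state. We now show that finite domains are different. Let $\mathbb X$ be a known set of $S\ge2$ points of the cube. No continuity is assumed, and Definition 2 is unchanged. In this section all implied constants are absolute.

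**Theorem 5** *There is a deterministic algorithm, using no resets, that stores $O(AK^*)+\operatorname{poly}(\bar H,\log(SA/\epsilon_0))$ bits and satisfies*

$$\mathrm{PMC}(\epsilon)\le K^*\,(SA\bar H)^{O(\log S\,\log\bar H)}.$$

The algorithm keeps $\Phi$ and $\pi$ as in Sect. 4.1, without the refill rule. An *experiment from $x$* follows $\pi$ from $x$ for fewer than $S$ steps, and then plays a word of length at most $2\bar H$. We first assume that the agent can return to $x$ at will, and use the recursion of Savitch (1970).

**Lemma 8** *There is a deterministic procedure, the audit of $x$, that uses $E=(SA)^{O(\log\bar H)}$ experiments from $x$ and $\operatorname{poly}(\bar H,\log(SA/\epsilon_0))$ bits. It either finds a state $y$ with $\operatorname{gap}(y,\pi(y))>\epsilon_0$, or certifies that all gaps along the trajectory of $\pi$ from $x$ are at most $2\epsilon_0$.*

*Proof* Round rewards down to multiples of $(1-\gamma)\epsilon_0/24$. Let $\ell$ be a power of two. Consider the task of finding the best word of length $\ell$ that leads from the end of a given experiment to a given state $z$, if such a word exists.

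For $\ell=1$, try all actions. Otherwise, go through all $S$ possible midpoints. For each, find recursively the best first half, append it to the experiment, and find the best second half. Keep only the best result so far. This takes at most $A(2S)^{\log_2\ell}$ experiments. Each level of the recursion stores $O(1)$ states, words and lists of rounded rewards.

Take $\ell\in[\bar H,2\bar H)$. Let $y$ be one of the first $S$ states on the trajectory of $\pi$, and let $a$ be an action. Applying the recursion after playing $a$ at $y$, and maximizing over $z$, gives a number $G(a)\in[Q(y,a)-\epsilon_0/12,\,Q(y,a)]$. Test (5) with $b=\pi(y)$ then gives the required alternative. The first $S$ states include all states on the trajectory. □

Rivest and Schapire (1993) dispense with resets by keeping a separate copy of the learner for each place to which it may return, which takes too much memory here. We instead repeatedly halve the set of places where the agent can end up. This resembles the contraction to representatives in small-space undirected connectivity (Nisan et al. 1992).

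**Lemma 9** *From any state, the agent can complete the audit of some state $x$, and finish at $x$, without resets. This takes $(SE\bar H)^{O(\log S)}$ steps and the memory of $O(\log S)$ audits.*

*Proof* We define deterministic procedures $\mathsf G_j$ and sets $X_j$ with $|X_j|\le2^{-j}S$. From any state, $\mathsf G_j$ either completes an audit or ends in $X_j$. As soon as any audit is completed, all pending procedures stop. Let $\mathsf G_0$ do nothing, and let $X_0=\mathbb X$.

Given $\mathsf G_j$, define a procedure $\mathsf F_j$ that starts at a state $x\in X_j$. It begins a fresh audit of $x$, and runs $\mathsf G_j$ after every experiment, including the last. If $\mathsf G_j$ ends at $x$, the audit proceeds. Otherwise $\mathsf F_j$ abandons the audit and stops.

Everything is deterministic. Hence, on the states from which it completes no audit, $\mathsf F_j$ is a map into $X_j$ without fixed points. Its cycles are disjoint and have length at least two. Let $X_{j+1}$ consist of the least state of each cycle, in some fixed order. Then $|X_{j+1}|\le|X_j|/2$.

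The procedure $\mathsf G_{j+1}$ first runs $\mathsf G_j$. It then applies $\mathsf F_j$ $S$ times to reach a cycle, $S$ more times to find the least state of that cycle, and at most $S$ further times to reach that state. The running times satisfy
$$t_{j+1}\le t_j+3SE(S+2\bar H+t_j).$$
Each level stores one audit and $O(1)$ states and counters. For $j=\lfloor\log_2S\rfloor+1$ the set $X_j$ is empty, so $\mathsf G_j$ completes an audit. □

*Proof of Theorem 5* Apply Lemma 9. If the audit returns a state $y$, refute $\pi(y)$ on the cube containing $y$, and repeat. By Lemma 3 this happens at most $2AK^*$ times, and $|\Phi|\le K^*$ throughout. Eventually an audit certifies its state $x$, and from there the agent follows $\pi$ forever. By (1), it makes no further policy mistakes. The number of earlier steps is at most $(2AK^*+1)(SE\bar H)^{O(\log S)}$. □

## 9 Conclusion

In deterministic Lipschitz domains one can learn without refining beyond the best kernel set. With $N_\epsilon^\mu$ bits of memory, the learning time is $A^{(1-\mu)H_\epsilon}$ up to a fixed power of $N_\epsilon$. In the worst case, therefore, a polynomial saving in storage rules out a learning time of horizon-independent degree. In finite domains, the price of storing only the best kernel set is at most quasi-polynomial.

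Several questions remain open.

- The fixed power of $N_\epsilon$ in Theorem 1 has not been determined. It matters when $\kappa$ is comparable to $d$.
- The hard instances cause mistakes at an inverse-polynomial rate. The trade-off for a constant rate $\eta$ may be different.
- The lower bounds require $\beta>1$. Dynamics with $\beta\le1$ cannot amplify hidden digits, and may behave more like finite systems.
- We do not know whether the exponent in Theorem 5 is optimal.
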